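\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Selected-Chain Self-Consistency\\
for Brownian Bridge Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Mixture-of-Gaussians (MoG) prior, the sampler of a Brownian Bridge
Diffusion Model (BBDM) becomes explicitly solvable once its mixture label is
frozen. Levi and Elad justify this approximation by a self-consistency theorem:
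for well-separated components with a common covariance, the exact posterior keeps
favoring the true label along the entire frozen chain. We give a one-page proof of
that theorem. Its basis is that the frozen denoiser performs a Gaussian random
walk. The posterior mass of the wrong labels is then a supermartingale, and a
maximal inequality finishes the argument. The resulting bound holds in every
dimension, does not depend on the number of sampling steps, and has the optimal
exponent. The same random walk also gives the reconstruction law, its mean
exactness and its covariance deficit.
\end{abstract}

\section{Introduction}

Diffusion bridges restore a signal by starting at its degraded observation and
moving towards a clean estimate through a sequence of denoising steps. In a
Brownian Bridge Diffusion Model (BBDM) \citep{li2023}, these steps are governed by
a schedule, and one would like to know how the schedule shapes the output.

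\citet{levi2026} study this question under a Mixture-of-Gaussians (MoG) prior. The
optimal denoiser is then nonlinear, because the posterior probabilities of the
components, called responsibilities, change with the state. They therefore draw one
label from the measurement posterior and use the affine denoiser of that component
at every step. Their Theorem~G.2 supports this selected-label surrogate. Suppose
that the components share a covariance and that their separation in the
measurement is at least $\alpha d$, where $d$ is the dimension. Then an $S$-step
chain frozen at the true label keeps that label's responsibility at least
$1-\varepsilon$ throughout, except with probability $KSe^{-cd}$.

The original proof, which is the only one we know of, reaches the chain indirectly.
It first treats the forward bridge, using the laws of two families of log-ratios,
tail estimates at two thresholds, and a union bound over the steps. It then carries
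these estimates over to the frozen chain. This needs an induction for the mean of
the chain, and a comparison of its covariance with that of a second, exact, reverse
chain.

In this work we follow the output of the denoiser instead of the state of the
chain. The output turns out to have independent centered Gaussian increments. The
odds of each wrong label are an exponential of this random walk, and one Gaussian
integral shows that they cannot grow in expectation. The whole trajectory is
therefore controlled by its starting point, where the question is one of classical
hypothesis testing.

Our contributions are thus threefold: (i) We prove the self-consistency theorem
from two short lemmas, using no result of \citet{levi2026}. (ii) The same proof
removes the factor $S$ and the requirement that $d$ be large, and raises the
exponent from the value $c=\alpha/128$ of the original argument to the optimal
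$c=\alpha/8$. (iii) We obtain the reconstruction law on which their schedule design
rests by adding up the increments of the walk.

Section~\ref{sec:setup} describes the model, Sections~\ref{sec:walk}
and~\ref{sec:main} state the results, and Section~\ref{sec:related} reviews earlier
work. Appendix~\ref{app:facts} lists the textbook facts we use,
Appendix~\ref{app:proof} is the complete proof of the theorem, and
Appendix~\ref{app:more} proves the by-products.

\section{Background and Problem Setup}
\label{sec:setup}

We work in the model of \citet{levi2026} and largely keep its notation. This
section recalls the sampler, the prior with its posteriors, and the frozen chain.

\subsection{The bridge and its reverse update}

A schedule consists of numbers $0=m_0<m_1<\dots<m_S=1$ and variances $\delta_s$,
with $\delta_0=\delta_S=0$. For $1\le s\le S-1$ it must satisfy $\delta_s>0$ and
\[
\delta_{s\mid s-1}\triangleq
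\delta_s-\delta_{s-1}\frac{(1-m_s)^2}{(1-m_{s-1})^2}\ge0 .
\]
The bridge from a signal $x_0\in\R^d$ to its observation $y\in\R^d$ has marginals
$x_s=(1-m_s)x_0+m_sy+\sqrt{\delta_s}\,\eta$, where $\eta\sim\N(0,I)$ is
independent noise. The sampler starts at $X_S=y$. Given an estimate $\hat x_0$ at
step $s$, it moves to
\begin{equation}
X_{s-1}=a_s\hat x_0+b_sy+c_sX_s+\sigma_sz_s ,
\label{eq:update}
\end{equation}
where the $z_s\sim\N(0,I)$ are independent of each other and of the data, and
\[
a_s=(1-m_{s-1})-(1-m_s)c_s,\quad
b_s=m_{s-1}-m_sc_s,\quad
c_s=\sqrt{\frac{\delta_{s-1}-\sigma_s^2}{\delta_s}},\quad
\sigma_s=\sqrt{\frac{\delta_{s\mid s-1}\delta_{s-1}}{\delta_s}} .
\]
At $s=S$ the last two formulas are replaced by $c_S=0$ and
$\sigma_S=\sqrt{\delta_{S-1}}$. At $s=1$ we have $a_1=1$ and $b_1=c_1=\sigma_1=0$,
so the sampler returns its last estimate.

\subsection{MoG prior and component posteriors}

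The label $C\in\{1,\dots,R\}$, the signal and the measurement are generated by
\[
\PP(C=r)=\pi_r>0,\qquad
x_0\mid(C=r)\sim\N(\mu_r,\Sigma_r),\qquad
y\mid(x_0,C)\sim\N(Hx_0,\sigma_y^2I),
\]
with $\Sigma_r\succ0$, $H\in\R^{d\times d}$ and $\sigma_y>0$. Given $y$ and $C=r$,
the signal has a Gaussian law $\N(\mu_{r\mid y},\Sigma_{r\mid y})$, whose precision
$\Sigma_r^{-1}+\sigma_y^{-2}H^\top H$ does not depend on $y$. For $1\le s\le S-1$,
put
\[
\kappa_s=\frac{1-m_s}{\delta_s},\qquad \rho_s=\frac{(1-m_s)^2}{\delta_s}.
\]
Observing $x_s=x$ multiplies the density of $x_0$ by a factor proportional to
$\exp\bigl(\kappa_s(x-m_sy)^\top x_0-\frac12\rho_s\|x_0\|^2\bigr)$. The posterior
thus becomes $\N(\mu_{r\mid s}(x,y),\Sigma_{r\mid s})$, where
\begin{equation}
\Sigma_{r\mid s}^{-1}=\Sigma_{r\mid y}^{-1}+\rho_sI,\qquad
\Sigma_{r\mid s}^{-1}\mu_{r\mid s}(x,y)
=\Sigma_{r\mid y}^{-1}\mu_{r\mid y}+\kappa_s(x-m_sy).
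\label{eq:posterior}
\end{equation}
The responsibilities are $\gamma_{r\mid y}(y)=\PP(C=r\mid y)$ and
$\gamma_{r\mid s}(x,y)=\PP(C=r\mid x_s=x,y)$. The state $x_S=y$ carries no new
information, so the subscript $r\mid S$ will mean $r\mid y$. With
$\kappa_S=\rho_S=0$, equation \eqref{eq:posterior} then holds for all
$1\le s\le S$.

\subsection{The selected-label chain}

The surrogate draws a label $J$ from $\gamma_{\cdot\mid y}(y)$, using fresh
randomness. The \emph{chain frozen at $r$} is the sampler that it runs when $J=r$,
namely \eqref{eq:update} with $\hat x_0$ equal to
\[
h_s\triangleq\mu_{r\mid s}(X_s,y),\qquad s=S,\dots,1 .
\]
From now on $X_s$ denotes this chain. Note that $h_S=\mu_{r\mid y}$ and that the
reconstruction is $X_0=h_1$.

\section{The Frozen Denoiser as a Random Walk}
\label{sec:walk}

This section describes the estimates $h_S,\dots,h_1$. The covariances $\Sigma_r$
are arbitrary here.

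\begin{lemma}
\label{lem:walk}
For $2\le s\le S$, the number $\Delta_s=\rho_{s-1}-\rho_s$ is nonnegative, and
\begin{equation}
h_{s-1}=h_s+\sqrt{\Delta_s}\,\Sigma_{r\mid s-1}z_s .
\label{eq:walk}
\end{equation}
The covariance of this increment satisfies
\begin{equation}
\Delta_s\Sigma_{r\mid s-1}^2\preceq\Sigma_{r\mid s}-\Sigma_{r\mid s-1}.
\label{eq:budget}
\end{equation}
\end{lemma}

In words, the estimate has no drift, and each step adds no more variance to it than
the step removes from the posterior. Summing over the steps gives the law of the
output.

\begin{corollary}
\label{cor:law}
Given $y$, the chain frozen at $r$ has output
$X_0\sim\N(\mu_{r\mid y},\Sigma^{(r)}_{\mathrm{BBDM}})$, where
\begin{equation}
\Sigma^{(r)}_{\mathrm{BBDM}}
=\sum_{s=2}^{S}(\rho_{s-1}-\rho_s)\bigl(\Sigma_{r\mid y}^{-1}+\rho_{s-1}I\bigr)^{-2}
\preceq\Sigma_{r\mid y}-\bigl(\Sigma_{r\mid y}^{-1}+\rho_1I\bigr)^{-1}.
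\label{eq:law}
\end{equation}
\end{corollary}

Corollary~\ref{cor:law} contains the mean exactness and covariance deficit of
\citet[Propositions~5.4 and~5.5]{levi2026}, as well as the variance formula and
variance bound of their Appendices~F.2 and~F.3. The first two are ingredients of
the original self-consistency proof. Our proof does not use the corollary.

\section{Self-Consistency of the Selected Chain}
\label{sec:main}

We now ask how the exact responsibilities behave along the frozen chain. The
structural hypothesis is that of \citet{levi2026}.

\begin{assumption}
\label{ass:shared}
There is a matrix $\Sigma\succ0$ such that $\Sigma_1=\dots=\Sigma_R=\Sigma$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:shared}, put
\[
V=H\Sigma H^\top+\sigma_y^2I,\qquad
M_{rj}=\bigl\|V^{-1/2}H(\mu_j-\mu_r)\bigr\|^2 .
\]
Fix a label $r$ and $\varepsilon\in(0,1)$. Draw $y$ given $C=r$, run the chain
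frozen at $r$, and let $\mathcal E$ be the event
\[
\gamma_{r\mid y}(y)\ge1-\varepsilon
\qquad\text{and}\qquad
\gamma_{r\mid s}(X_s,y)\ge1-\varepsilon\quad\text{for all }s=1,\dots,S-1 .
\]
Then, for every $d$, every $S$ and every schedule,
\begin{equation}
\varepsilon\,\PP(\mathcal E^c\mid C=r)
\;\le\;\PP(J\ne r\mid C=r)
\;\le\;\frac12\sum_{j\ne r}\sqrt{\frac{\pi_j}{\pi_r}}\;e^{-M_{rj}/8}.
\label{eq:main}
\end{equation}
In particular, suppose that $\pi_r\ge\pi_{\min}>0$ and that $M_{rj}\ge\alpha d$
for some $\alpha>0$ and all $j\ne r$. With $c=\alpha/8$ and
$K=\sqrt{R/\pi_{\min}}/(2\varepsilon)$,
\begin{equation}
\PP(\mathcal E\mid C=r)\ge1-Ke^{-cd},\qquad
\PP(J=r\mid C=r)\ge1-\varepsilon Ke^{-cd}.
\label{eq:highdim}
\end{equation}
\end{theorem}

Theorem~G.2 of \citet{levi2026} bounds the same two probabilities from below by
$1-KSe^{-cd}$ and $1-\varepsilon-KSe^{-cd}$, for fixed $R$, $S$ and
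$\varepsilon<1/2$ and for sufficiently large $d$. Both bounds follow from
\eqref{eq:highdim}.

\paragraph{Proof outline.}
With a shared covariance, the odds of label $j$ against label $r$ equal a constant
times $\exp(v^\top h_s+\frac12v^\top\Sigma_{r\mid s}v)$, for a fixed vector $v$.
A step of the walk raises the expectation of this quantity through the first term
and lowers it through the second. By \eqref{eq:budget} the second effect is at least
as large, which gives the next lemma.

\begin{lemma}
\label{lem:super}
Under Assumption~\ref{ass:shared}, fix $y$ and let $q_s=1-\gamma_{r\mid s}(X_s,y)$.
Let $\F_s$ be generated by $z_S,\dots,z_{s+1}$, with $\F_S$ trivial. Then
$\E[q_{s-1}\mid\F_s]\le q_s$ for $2\le s\le S$.
\end{lemma}

Thus $q_S,\dots,q_1$ is a nonnegative supermartingale, and the first inequality in
\eqref{eq:main} is its maximal inequality. The second involves only the
measurement and is a Bhattacharyya bound.

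For $\varepsilon<1/2$ the exponent $\alpha/8$ cannot be increased
(Appendix~\ref{app:sharp}). The concentration result for the forward bridge, through
which the original proof passes, is no longer needed. Appendix~\ref{app:bridge}
nevertheless recovers it with the same constants.

\section{Related work}
\label{sec:related}

The argument draws on three bodies of work: exact analyses of diffusion samplers,
stochastic localization, and martingale properties of posterior probabilities.

\paragraph{Exact analyses of diffusion samplers.}
The closest work is \citet{levi2026}. The surrogate, the self-consistency
statement, the conclusions of Corollary~\ref{cor:law} and the scale $\rho_s$ are all
theirs. They use $\rho_s$ to simplify the final variance, whereas we use it to
describe the whole path. For Gaussian data, \citet{pierret2024} compute the laws of
several discretized samplers. The variance that is lost by substituting a posterior
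mean for $x_0$ is analyzed by \citet{bao2022}.

\paragraph{Stochastic localization.}
In the variable $\kappa_s(X_s-m_sy)$ and the time $\rho_s$, the BBDM update is an
Euler step for the localization process of \citet{eldan2013}. The link between this
process and diffusion sampling is explained by \citet{montanari2023}, and
\citet{koike2026} treats a closely related discretization. In continuous time the
posterior mean is known to satisfy $dh_t=\mathrm{Cov}_t\,dB_t$, where
$\mathrm{Cov}_t$ is the posterior covariance \citep{montanari2023}. Our
Lemma~\ref{lem:walk} comes from this viewpoint. It says that for a Gaussian
component the identity survives discretization exactly, provided the covariance is
taken at the end of the step.

\paragraph{Posterior probabilities as martingales.}
When observations follow the true model, the posterior probability of the true
hypothesis is a submartingale; see \citet{hart2022} and the references there.
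\citet[Corollary~3.2(d)]{bozorgnia2026} uses a maximal inequality, in the same way
as we do, to show that class confidence persists along the exact reverse diffusion.
These results do not apply directly to the frozen chain, whose law is not that of
the bridge. Lemma~\ref{lem:super} supplies the missing step. The estimate for the
measurement is classical \citep{kailath1967,hellman1970}.

\section{Conclusion}

The selected-label chain is a Gaussian random walk when it is viewed through its
denoiser. This one fact yields both its reconstruction law and its
self-consistency, with a failure probability at most $1/\varepsilon$ times the
probability of drawing a wrong label. Like the original theorem, ours assumes a
shared covariance, and it concerns the responsibilities along the frozen chain rather
than the distance to the chain driven by the full MoG denoiser.

\appendix

\section{Two standard facts}
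\label{app:facts}

The first fact is the Gaussian moment generating function. If $\xi\sim\N(\mu,Q)$
with $Q\succeq0$, then
\begin{equation}
\E\,e^{v^\top\xi}=\exp\bigl(v^\top\mu+\tfrac12v^\top Qv\bigr).
\label{eq:mgf}
\end{equation}
The second is the maximal inequality of \citet{ville1939}. If $Z_0,\dots,Z_n$ is a
nonnegative supermartingale and $\varepsilon>0$, then
\begin{equation}
\varepsilon\,\PP\bigl(\max_iZ_i>\varepsilon\bigr)\le\E Z_0 .
\label{eq:ville}
\end{equation}
Indeed, let $\tau$ be the first index with $Z_\tau>\varepsilon$, or $n$ if there is
none. The left side is at most $\E Z_\tau$, and $\E Z_\tau\le\E Z_0$ by optional
stopping.

\section{Full proof of the self-consistency theorem}
\label{app:proof}

\subsection{The random walk}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
For $2\le s\le S-1$, the definitions give
\[
c_s^2=\frac{\delta_{s-1}(\delta_s-\delta_{s\mid s-1})}{\delta_s^2}
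=\frac{\delta_{s-1}^2(1-m_s)^2}{\delta_s^2(1-m_{s-1})^2}
=\frac{\kappa_s^2}{\kappa_{s-1}^2},
\]
and for $s=S$ we have $c_S=\kappa_S=0$. In both cases
$\sigma_s^2=\delta_{s-1}-c_s^2\delta_s$. Since
$\rho_i=\kappa_i(1-m_i)=\kappa_i^2\delta_i$ for $1\le i\le S$, it follows that
\[
\kappa_{s-1}c_s=\kappa_s,\qquad
\kappa_{s-1}a_s=\Delta_s,\qquad
\kappa_{s-1}^2\sigma_s^2=\Delta_s .
\]
In particular $\Delta_s\ge0$. Now write the update \eqref{eq:update} as
\[
X_{s-1}-m_{s-1}y=c_s(X_s-m_sy)+a_sh_s+\sigma_sz_s .
\]
Multiply by $\kappa_{s-1}$ and add $\Sigma_{r\mid y}^{-1}\mu_{r\mid y}$ to both
sides. By \eqref{eq:posterior}, the result is
\[
\Sigma_{r\mid s-1}^{-1}h_{s-1}
=\Sigma_{r\mid s}^{-1}h_s+\Delta_sh_s+\sqrt{\Delta_s}\,z_s
=\Sigma_{r\mid s-1}^{-1}h_s+\sqrt{\Delta_s}\,z_s ,
\]
which is \eqref{eq:walk}. Finally, on an eigenvector of $\Sigma_{r\mid s}^{-1}$ with
eigenvalue $p>0$, inequality \eqref{eq:budget} reads
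\[
\frac{\Delta_s}{(p+\Delta_s)^2}\le\frac{\Delta_s}{p(p+\Delta_s)}
=\frac1p-\frac1{p+\Delta_s}. \qedhere
\]
\end{proof}

\subsection{The supermartingale}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Fix $j\ne r$ and put $v=\Sigma^{-1}(\mu_j-\mu_r)$. As the covariance is shared,
there is a constant $A>0$ with
\[
\pi_j\,\N(x_0;\mu_j,\Sigma)=A\,e^{v^\top x_0}\,\pi_r\,\N(x_0;\mu_r,\Sigma).
\]
Multiply by the likelihood of $(x_s,y)$ given $x_0$ (of $y$ alone if $s=S$), which
does not involve the label, and integrate over $x_0$. This shows that, at every
point $(x,y)$, the ratio $\gamma_{j\mid s}/\gamma_{r\mid s}$ is the mean of
$Ae^{v^\top x_0}$ under the posterior $\N(\mu_{r\mid s}(x,y),\Sigma_{r\mid s})$. By
\eqref{eq:mgf},
\[
O_{j,s}\triangleq\frac{\gamma_{j\mid s}(X_s,y)}{\gamma_{r\mid s}(X_s,y)}
=A\exp\bigl(v^\top h_s+\tfrac12v^\top\Sigma_{r\mid s}v\bigr).
\]
The vector $h_s$ is $\F_s$-measurable and $z_s$ is independent of $\F_s$. Hence
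\eqref{eq:walk}, \eqref{eq:mgf} and \eqref{eq:budget} give
\[
\E[O_{j,s-1}\mid\F_s]
=A\exp\Bigl(v^\top h_s
+\tfrac12v^\top\bigl(\Delta_s\Sigma_{r\mid s-1}^2+\Sigma_{r\mid s-1}\bigr)v\Bigr)
\le O_{j,s}.
\]
The responsibilities sum to one, so $q_s=\varphi(\sum_{j\ne r}O_{j,s})$ with
$\varphi(t)=t/(1+t)$. This function is concave and increasing on $[0,\infty)$, and
Jensen's inequality gives $\E[q_{s-1}\mid\F_s]\le q_s$.
\end{proof}

\subsection{The probability bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition throughout on $C=r$. We have
$\mathcal E^c=\{\max_{1\le s\le S}q_s>\varepsilon\}$ and $q_S=\PP(J\ne r\mid y)$.
Apply Lemma~\ref{lem:super} and \eqref{eq:ville} for fixed $y$, and average over
$y$. This gives
\[
\varepsilon\,\PP(\mathcal E^c)\le\E\,q_S=\PP(J\ne r).
\]
Under label $j$ the measurement has law $\N(H\mu_j,V)$. Write
$y=H\mu_r+V^{1/2}\xi$ with $\xi\sim\N(0,I)$, and put $u_j=V^{-1/2}H(\mu_j-\mu_r)$,
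so that $\|u_j\|^2=M_{rj}$. Bayes' rule and \eqref{eq:mgf} give
\begin{equation}
O_{j,S}=\frac{\pi_j}{\pi_r}\exp\bigl(u_j^\top\xi-\tfrac12M_{rj}\bigr),
\qquad
\E\sqrt{O_{j,S}}=\sqrt{\frac{\pi_j}{\pi_r}}\;e^{-M_{rj}/8}.
\label{eq:initial}
\end{equation}
Since $\varphi(t)\le\frac12\sqrt t$ and the square root is subadditive,
$q_S\le\frac12\sum_{j\ne r}\sqrt{O_{j,S}}$. Taking expectations proves
\eqref{eq:main}. The bounds \eqref{eq:highdim} follow because
$\sum_j\sqrt{\pi_j}\le\sqrt R$.
\end{proof}

\section{By-products of the proof}
\label{app:more}

This appendix proves the remaining claims of the main text. Theorem~\ref{thm:main}
does not depend on it.

\subsection{The reconstruction law and the schedule rule}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Summing \eqref{eq:walk} gives
$X_0=h_1=\mu_{r\mid y}+\sum_{s=2}^S\sqrt{\Delta_s}\,\Sigma_{r\mid s-1}z_s$, which
has the stated law. The upper bounds in \eqref{eq:budget} telescope to
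$\Sigma_{r\mid y}-\Sigma_{r\mid1}$.
\end{proof}

The bound in \eqref{eq:law} depends on the schedule only through $\rho_1$, and
increases with it. The problem-independent schedules now follow as in
\citet[Appendices~F.3--F.4]{levi2026}. Their family has parameters
$\alpha,\beta\in[1,2]$ and $c,\gamma\in[0.2,2]$, unrelated to the symbols in
Theorem~\ref{thm:main}. For $S\ge2$ it gives
\[
m_1=1-(1-S^{-\alpha})^\beta,\qquad
\rho_1=\frac{(1-m_1)^2}{c\,[4m_1(1-m_1)]^\gamma}
=\frac{(1-m_1)^{2-\gamma}}{c\,(4m_1)^\gamma}.
\]
Here $\rho_1$ is nondecreasing in $\gamma$ and decreasing in $c$ and $m_1$, while
$m_1$ decreases in $\alpha$ and increases in $\beta$. The bound is therefore
smallest at $(\alpha,\beta,c,\gamma)=(1,2,2,0.2)$ and largest at $(2,1,0.2,2)$. As
in their paper, this optimizes the bound and not the variance itself.

\subsection{Optimality of the exponent}
\label{app:sharp}

Take $R=2$, equal weights, $r=1$, $M_{12}=\alpha d$ and $\varepsilon<1/2$. The event
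$\mathcal E$ fails whenever $O_{2,S}>1$. By \eqref{eq:initial}, this has probability
$\Phi(-\sqrt{\alpha d}/2)=e^{-\alpha d/8-o(d)}$, where $\Phi$ is the standard normal
distribution function. So no failure bound $Ke^{-cd}$ with $c>\alpha/8$ is possible.

\subsection{Concentration along the forward bridge}
\label{app:bridge}

The following is Theorem~1 in Appendix~G.6 of \citet{levi2026}. It concerns the
bridge variables $x_s$ instead of the chain $X_s$.

\begin{proposition}
Under Assumption~\ref{ass:shared}, let $T_0>T_1>0$, suppose that $M_{rj}>0$ for
$j\ne r$, and put $D_j=\max\{0,\log(\pi_r/\pi_j)+\frac12M_{rj}-T_0\}$. Given $C=r$,
the inequalities
\[
\frac{\gamma_{j\mid y}(y)}{\gamma_{r\mid y}(y)}\le e^{-T_0},\qquad
\frac{\gamma_{j\mid s}(x_s,y)}{\gamma_{r\mid s}(x_s,y)}\le e^{-T_1}
\qquad(j\ne r,\ 1\le s\le S-1)
\]
all hold, except with probability at most
\[
\sum_{j\ne r}e^{-D_j^2/(2M_{rj})}+(S-1)(R-1)e^{-(T_0-T_1)} .
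\]
When they hold, $r$ is the strictly dominant label at each step,
$\gamma_{r\mid y}\ge(1+(R-1)e^{-T_0})^{-1}$ and
$\gamma_{r\mid s}\ge(1+(R-1)e^{-T_1})^{-1}$.
\end{proposition}

\begin{proof}
The first ratio is $O_{j,S}$. By \eqref{eq:initial} and the Gaussian tail bound, it
exceeds $e^{-T_0}$ with probability at most $e^{-D_j^2/(2M_{rj})}$. The second ratio
is $O_{j,S}\,p(x_s\mid y,C=j)/p(x_s\mid y,C=r)$, whose mean given $y$ and $C=r$ is
$O_{j,S}$. If $O_{j,S}\le e^{-T_0}$, then by Markov's inequality it exceeds
$e^{-T_1}$ with conditional probability at most $e^{-(T_0-T_1)}$. A union bound
gives the probability estimate. The last claims hold because the responsibilities sum
to one.
\end{proof}

\end{document}
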